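\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cn}[1]{\|#1\|_{\mathrm c}}
\newcommand{\rn}[1]{\|#1\|_{\circ}}

\title{Quasi-Convexity in the Output: Learning Random Deep Multi-Output ReLU Networks from Noisy Labels in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a global guarantee for an alternating method that learns multi-layer perceptrons of any fixed depth. The target is a ReLU or leaky ReLU network of size $n$ with Gaussian weights. Its layers have at least polylogarithmic width, and no layer, the output included, is narrower than an earlier hidden layer by more than a polylogarithmic factor. The inputs follow an arbitrary distribution on the sphere, fixed before the weights are drawn. The labels carry arbitrary mean-zero noise of polynomial variance. The method reaches error $\epsilon$ in time $\exp(\mathrm{polylog}(n/\epsilon))$. The best earlier bound for these networks is $n^{\mathrm{poly}(1/\epsilon)}$, and we show that fixed features need exponential dimension at inverse-polynomial error. The proof moves strict local quasi-convexity from the weights of a network to its output: a polynomial vector field of polylogarithmic degree separates every inaccurate candidate output from the correct one.
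\end{abstract}

\section{Introduction}

One reason to look for alternatives to backpropagation is the hope of a training method that can be proved to work. Quasi-convexity offers a route. Hazan et al.\ \cite{sngd} showed that the loss of a sigmoid neuron is strictly locally quasi-convex (SLQC) under every bounded input distribution, even with noisy labels, and that normalized gradient steps minimize such losses. Sinha et al.\ \cite{dante} proposed to carry this over to deep, multi-output networks with generalized ReLU activations. Their method, DANTE, alternates between layers and treats each layer as an SLQC problem.

That program has not produced a guarantee for networks with hidden layers. Convergence of the alternation is left open in \cite{dante}. Moreover, the hidden-layer results there (Theorems 4 and 5) have a positive SLQC parameter only when $\epsilon>4b^5W_1^2W_2^2/a$. Here $a\le b$ are the two slopes of the activation and $W_1,W_2$ bound the norms of the two layers. Under these bounds the loss never exceeds $4b^4W_1^2W_2^2$, so those results say nothing about small errors.

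We obtain a guarantee by asking for quasi-convexity in a different variable. Fix an input $x$ and let a candidate output $u$ vary. We look for a low-degree polynomial field $\chi(x,u)$ such that a step against $\chi$ moves $u$ towards the true output $f(x)$. When such a field exists, $f$ can be learned by alternating between the output and the coefficients of a field. The gain is that $\chi$ can have polylogarithmic degree, while a polynomial approximation of $f$ itself needs degree polynomial in $1/\epsilon$. Our contributions are the following.

\begin{itemize}
\item We prove that random generalized ReLU networks of fixed depth are learnable to error $\epsilon$ in time $\exp\big((r\log(n/\epsilon))^{O(1)}\big)$, under any input distribution and with noisy labels (Theorem~\ref{thm:main}). The parameter $r$ is the largest factor by which a later layer is narrower than an earlier one. For equal widths, $r=1$.
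\item We show that on a typical input, all hidden activations are, to very high accuracy, affine functions of the output whose coefficients are low-degree polynomials in the input (Theorems~\ref{thm:decode} and~\ref{thm:regular}). No layer has to be injective, and the hidden neurons may far outnumber the outputs.
\item We build the field from this representation, one layer at a time (Theorems~\ref{thm:neuron} and~\ref{thm:field}). This step is deterministic and also gives a guarantee for non-random weights (Corollary~\ref{cor:det}).
\item We show that at inverse-polynomial error, every fixed feature space for the same networks has exponential dimension (Theorem~\ref{thm:lower}).
\end{itemize}

The learner is improper: it returns a predictor and does not recover the weights. Its alternation differs from the layer-wise one of \cite{dante}, whose convergence we do not settle. The next section places these results among earlier ones.

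\section{Related Work}

The closest result is that of Daniely, Srebro and Vardi \cite{dsv}. They study the same model, in which an input distribution on the sphere is fixed and a constant-depth network with Xavier weights is then drawn. They approximate the network by a polynomial and learn it in time $n^{\mathrm{poly}(1/\epsilon)}$. They reach quasi-polynomial time for certain smooth activations, such as $\mathrm{erf}$, but not for the ReLU. Their theorem allows any number of outputs. Ours needs many outputs, and in that case it improves the dependence on $\epsilon$ exponentially. We know of no earlier subexponential bound at arbitrary inverse-polynomial error for noisy, distribution-free learning of these networks.

Other guarantees restrict the depth or the inputs. With one hidden layer and an output matrix of full column rank, polynomial time is known for Gaussian inputs \cite{bjw} and for non-degenerate symmetric inputs \cite{gklw}. Recent polynomial-time algorithms treat one hidden layer with positive output weights \cite{ddwz,zheng}. Deep networks with Gaussian inputs can be learned in time exponential in the number of neurons \cite{ckm}. Distribution-free kernel methods for ReLUs take time exponential in $1/\epsilon$ \cite{gkkt}. There are conditional hardness results for worst-case weights \cite{ks}, and for random weights when the input distribution may depend on them \cite{dv}. Other alternating schemes for training appear in \cite{taylor,choro}.

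We use several known ideas. Our algorithm is an instance of defensive forecasting \cite{vovk}, in the vector-valued form of Farina and Perdomo \cite{fp}, which rests on expected variational inequalities \cite{evi}. We claim no novelty for that scheme. Our contribution is the field which proves that it learns deep networks. The field for one neuron combines Newman's rational approximation \cite{newman} with the method of Beigel, Reingold and Spielman for intersections of halfspaces \cite{brs}. We use a variant of the polynomial shadow network of \cite{dsv}, but only at coarse accuracy. Theorem~\ref{thm:repair} uses the Gaussian circle from Kane's bound on noise sensitivity \cite{kane}. Theorem~\ref{thm:lower} is a dimension argument of the kind found in \cite{kms}.

\section{Alternating between Outputs and Coefficients}

\subsection{Problem Formulation}

Fix a depth $L\ge2$. Constants hidden in $O(\cdot)$ depend only on $L$. The input $x$ lies on the unit sphere of $\R^d$, and layer $l$ has $n_l$ neurons. The network computes
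\begin{equation}
z_1=W_1x,\qquad h_l=\phi_l(z_l),\qquad z_{l+1}=W_{l+1}h_l,\qquad f(x)=h_L .
\end{equation}
The activation $\phi_l(s)=\max\{s,a_ls\}$, with $a_l\in[0,1]$, acts coordinatewise. Up to scaling, this is the generalized ReLU of \cite{dante}. We also allow $a_l=0$, the standard ReLU. Taking $a_L=1$ gives a linear output layer. For an accuracy $\epsilon\in(0,1/2]$, put
\[
n=d+\sum_{l=1}^L n_l,\qquad m=\min_{1\le l\le L}n_l,\qquad r=\max_{1\le k\le l\le L}\frac{n_k}{n_l},\qquad \lambda=\log\frac n\epsilon,\qquad B=n^{2L}.
\]
If every weight has absolute value at most $n$, then $\|f(x)\|\le B$ on the sphere.

\begin{defn}[Random Network and Noisy Setting]\label{def:model}
In a \emph{random network} all weights are independent. The entries of $W_1$ are $N(0,1)$, and those of $W_l$ are $N(0,1/n_{l-1})$ for $l\ge2$. In the \emph{noisy setting}, the learner receives independent examples $(x,y)$ with
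\[
x\sim\cD,\qquad \E[y\mid x]=f(x),\qquad \E\|y-f(x)\|^2\le\sigma^2 .
\]
The law of the noise may depend on $x$ and on the weights.
\end{defn}

After rescaling the inputs by $\sqrt d$, this is Xavier initialization. The learner knows $L,n,r,\epsilon$ and $\sigma$. It does not know $\cD$ or the slopes $a_l$.

\subsection{Background and Preliminaries}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\odot$ for the coordinatewise product. For $v\in\R^{n_l}$, let $\rn v=\|v\|/\sqrt{n_l}$. For a tuple of such vectors, $\rn\cdot^2$ is the sum of the squared norms of its members. For a polynomial map $P$, let $\cn P$ be the sum of the absolute values of all its coefficients. This norm is submultiplicative, and
\begin{equation}\label{eq:compose}
\cn{P\circ Q}\le\cn P\,\max\{1,\max_i\cn{Q_i}\}^{\deg P}.
\end{equation}

The SLQC condition of \cite{sngd} asks that at each point that is not nearly optimal, the gradient separates the point from a ball around the optimum. We impose the same kind of condition on outputs, and we do not require the field to be a gradient.

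\begin{defn}[SLQC in the Output]\label{def:slqc}
Suppose $\|f(x)\|\le B$ on the sphere. For a map $\chi:\R^d\times\R^{n_L}\to\R^{n_L}$, let
\[
\gap_\chi(x)=\sup_{\|u\|\le B}\Big(\|u-f(x)\|-\langle\chi(x,u),\,u-f(x)\rangle\Big)\ \ge0 .
\]
We call $f$ \emph{$(\epsilon,\kappa,D)$-SLQC in the output} under $\cD$ if some polynomial map $\chi$ of degree at most $D$ satisfies $\cn\chi\le\kappa$ and $\E_{x\sim\cD}\gap_\chi(x)\le\epsilon$.
\end{defn}

To see the analogy, suppose $\gap_\chi(x)\le\epsilon$ and $\|u-f(x)\|>2\epsilon$. Then $\langle\chi(x,u),v-u\rangle\le0$ for every $v$ within distance $\epsilon/\|\chi(x,u)\|$ of $f(x)$. In the language of variational inequalities, this is an approximate sharp Minty condition.

\subsubsection{A Single Neuron}

We start with a polynomial that tells whether a proposed activation $h$ is above or below $\phi(z)$.

\begin{theorem}\label{thm:neuron}
Let $\phi(z)=\max\{z,az\}$ with $a\in[0,1]$. Let $Z\ge2$ and $\xi\in(0,1/2]$. There is a polynomial $s(z,h)$ of degree $O(\log^3(Z/\xi))$, with $\log\cn s=O(\log^4(Z/\xi))$, such that
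\[
s(z,h)\,(h-\phi(z))\ge|h-\phi(z)|-\xi\qquad\text{whenever }|z|,|h|\le Z .
\]
\end{theorem}

\begin{proof}[Proof sketch]
After a linear change of variables, $h>\phi(z)$ becomes the conjunction of $p>0$ and $p^2>q^2$. We approximate both signs by rational functions and clear the denominators. The second sign is resolved more finely wherever the first denominator is large, which keeps the additive error small. Section~\ref{pf:neuron} gives the proof.
\end{proof}

\subsubsection{Reading the Hidden Layers from the Output}

To apply Theorem~\ref{thm:neuron} inside a network, we need access to the hidden activations. A coarse polynomial approximation already identifies the linear piece used by most neurons. The few remaining activations can then be solved for from the output.

Let $K\ge3$. By Jackson's theorem, we can fix polynomials $\tilde\phi_l$ of degree $O(K^3)$ with $|\tilde\phi_l-\phi_l|\le K^{-2}$ on $[-2K,2K]$. Define the shadow network by $\tilde z_1=z_1$ and $\tilde z_{l+1}=W_{l+1}\tilde\phi_l(\tilde z_l)$. Let
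\[
S_l=\{i:|z_{l,i}|<3/K\},\qquad G_l=\operatorname{diag}(\phi_l'(z_l)),
\]
with $\phi_l'(0)=1$. We call the neurons in $S_l$ \emph{undecided}. For $v=(v_1,\dots,v_L)$ with $v_l\in\R^{n_l}$, set $v_0=0$ and
\[
e_l(v)=v_l-G_lW_lv_{l-1},\qquad \rho(v)^2=\rn{v_L}^2+\sum_{l=1}^L\rn{\mathbf 1_{S_l^c}\odot e_l(v)}^2 .
\]

\begin{defn}[Regular Input]\label{def:regular}
An input is \emph{$K$-regular} for the network if:
\begin{enumerate}
\item[(R1)] $\|z_l\|_\infty\le K$ and $\|z_l-\tilde z_l\|_\infty\le1/K$ for all $l$;
\item[(R2)] $\rn{W_lv}\le K\rn v$ for all $l\ge2$ and all $v\in\R^{n_{l-1}}$;
\item[(R3)] $\rn v\le K\rho(v)$ for all $v=(v_1,\dots,v_L)$.
\end{enumerate}
\end{defn}

Condition (R3) says that perturbations injected at undecided neurons of the linearized network cannot cancel before they reach the output. Regularity, the activations $h_l$ and the output $f$ depend on $x$ and $W_1$ only through $z_1$. We therefore also treat them as functions of $z_1\in\R^{n_1}$.

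\begin{theorem}\label{thm:decode}
Fix any $W_2,\dots,W_L$. Let $3\le K\le n^{3L}$ and $\eta\in(0,1/2]$. There are vectors $g_l(z_1)$ and matrices $H_l(z_1)$, whose entries are polynomials of degree $K^{O(1)}\log^2(n/\eta)$, such that $g_L=0$, $H_L=I$, and at every $K$-regular $z_1$,
\[
\|g_l+H_lf-h_l\|_1\le\eta\qquad(1\le l\le L).
\]
At such points, the entries of $g_l$ and $H_l$ are bounded by $n^{O(1)}$, uniformly in $K$ and $\eta$.
\end{theorem}

\begin{proof}[Proof sketch]
Each decided neuron gives a linear equation in the activations, and the output gives $n_L$ more. Polynomial masks computed from the shadow network select the valid equations. By (R3) the system is well conditioned, so a short Neumann series solves it. See Section~\ref{pf:decode}.
\end{proof}

\subsubsection{Deep Networks on Regular Inputs}

\begin{theorem}\label{thm:field}
There are $D_0=\lambda^{O(1)}$ and $M=\exp(\lambda^{O(1)})$, depending only on $n,\epsilon$ and $L$, with the following property. For any $W_2,\dots,W_L$ and any $3\le K\le n^{3L}$, there is a polynomial map $\chi(z_1,u)$, of degree at most $D_0$ in $u$ and $(K\lambda)^{O(1)}$ in $z_1$, such that at every $K$-regular $z_1$,
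\[
\langle\chi(z_1,u),u-f\rangle\ge\|u-f\|-\epsilon\quad\text{for all }\|u\|\le B,
\qquad\text{and}\qquad\cn{\chi(z_1,\cdot)}\le M .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Decode all layers from the candidate $u$, and test each decoded neuron with Theorem~\ref{thm:neuron}. Earlier layers receive much larger weights, so the gain in one layer pays for the error that it causes in the next. See Section~\ref{pf:field}.
\end{proof}

\subsubsection{The Gaussian Case}

\begin{theorem}\label{thm:regular}
There is $C=C(L)\ge3$ such that the following holds for all $R\ge1$ and $K=C(rR)^L$. A fixed unit vector $x$ fails to be $K$-regular for a random network with probability at most $4ne^{-R^2/2}+Ce^{-m/C}$.
\end{theorem}

\begin{proof}[Proof sketch]
The undecided neurons of the first $l-1$ layers generate a low-dimensional space of perturbations, which is independent of $W_l$. The active rows of $W_l$ are stably injective on this space. See Section~\ref{pf:regular}.
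\end{proof}

We cannot simply ignore the irregular inputs. On them, the field may be exponentially large in its degree. Raising $R$ makes them rarer, but it raises our degree bound faster than $R^2$. The next theorem removes this difficulty, because the degree enters its error bound only polynomially.

\begin{theorem}\label{thm:repair}
Let $z$ be standard Gaussian in $\R^k$, and let $\cG$ be a Borel set with $\Pr(z\notin\cG)=\delta$. Let $P$ be a polynomial of degree at most $D$ with $|P|\le M$ on $\cG$. Put $N=2D+3$ and $J=N^3$. The orthogonal projection $\tilde P$ of $P\mathbf 1_\cG$ onto polynomials of degree at most $J$ satisfies
\[
\E\,(\tilde P-P\mathbf 1_\cG)^2\le2N^2M^2\delta,\qquad\cn{\tilde P}\le M\big((k+1)J\big)^J .
\]
\end{theorem}

Section~\ref{pf:repair} contains the proof. Applying this theorem to every coefficient of the field gives our structural result, which is proved in Section~\ref{pf:slqc}.

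\begin{theorem}\label{thm:slqc}
There is $c=c(L)$ such that the following holds whenever $m\ge\lambda^c$. For every distribution $\cD$ on the sphere, with probability at least $1-\epsilon$, a random network is $(\epsilon/2,e^D,D)$-SLQC in the output under $\cD$, where $D=\lceil(r\lambda)^c\rceil$.
\end{theorem}

\subsection{Methodology}

The field above is used only in the analysis. The learner needs just a bound $D$ on its degree and a number of rounds $T$.

Let $\psi(x,u)$ list all monomials of degree at most $D$ in $(x,u)$. For $\|x\|=1$ and $\|u\|\le B$, we have $\|\psi(x,u)\|\le\Psi:=((n+1)B)^D$. A coefficient matrix $\Theta$ defines the field $\Theta\psi$. It predicts by taking normalized steps against this field:
\begin{equation}\label{eq:output}
u_1=0,\qquad u_{j+1}=\Pi_B\Big(u_j-\frac{B}{\Psi\sqrt T}\,\frac{\Theta}{\|\Theta\|}\,\psi(x,u_j)\Big),\qquad\hat f_\Theta(x)=\frac1T\sum_{j=1}^Tu_j .
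\end{equation}
Here $\Pi_B$ is the projection onto the ball of radius $B$. If $\Theta=0$, we take all $u_j=0$. Algorithm~\ref{alg} alternates this computation with a linear update of $\Theta$.

\begin{algorithm}[h]
\caption{Alternation between outputs and coefficients}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} degree $D$, number of rounds $T$, examples $(x_t,y_t)_{t=1}^T$
\STATE $\Theta_1\leftarrow0$
\FOR{$t=1$ to $T$}
\STATE Output step: compute $u_1,\dots,u_T$ by \eqref{eq:output}, with $\Theta=\Theta_t$ and $x=x_t$
\STATE Coefficient step: $\Theta_{t+1}\leftarrow\Theta_t+\frac1T\sum_{j=1}^T(u_j-y_t)\,\psi(x_t,u_j)^\top$
\ENDFOR
\STATE \textbf{Output:} $\hat f=\hat f_{\Theta_t}$ for a uniformly random $t\in\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $f$ be $(\epsilon,\kappa,D)$-SLQC in the output under $\cD$. In the noisy setting, Algorithm~\ref{alg} satisfies
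\[
\E\|\hat f(x)-f(x)\|\le\epsilon+\frac{2\kappa\Psi(2B+\sigma)}{\sqrt T}.
\]
The expectation is over the examples, the index $t$ and a fresh input $x\sim\cD$.
\end{theorem}

Section~\ref{pf:alg} gives the proof. We can now state the main result. Time is measured in arithmetic operations, including square roots.

\begin{theorem}[Main Theorem]\label{thm:main}
For every depth $L$ there is a constant $c$ with the following property. Let $\epsilon\in(0,1/2]$, suppose $m\ge\log^c(n/\epsilon)$, and let $\cD$ be any distribution on the unit sphere. With probability at least $1-\epsilon$ over the random network $f$, and for every noise law allowed by Definition~\ref{def:model}, Algorithm~\ref{alg} achieves
\[
\E\|\hat f(x)-f(x)\|\le\epsilon .
\]
The number of examples, the training time and the time to evaluate $\hat f$ are all at most
\[
(1+\sigma)^4\exp\Big(\big(r\log(n/\epsilon)\big)^c\Big).
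\]
\end{theorem}

\begin{proof}
Take $D$ from Theorem~\ref{thm:slqc} and $T=\lceil(4e^D\Psi(2B+\sigma)/\epsilon)^2\rceil$. Theorem~\ref{thm:alg} bounds the error by $\epsilon/2+\epsilon/2$. The algorithm uses $T$ examples and $T^2n^{O(D)}$ operations. Enlarging $c$ gives the stated bound.
\end{proof}

Random weights are needed only to make inputs regular and to control the exceptions. When there are no exceptions, the weights can be arbitrary.

\begin{corollary}\label{cor:det}
Consider any network whose weights have absolute value at most $n$, and let $3\le K\le n^{3L}$ be given. Suppose that $\cD$-almost every input is $K$-regular. Then Algorithm~\ref{alg} achieves error $\epsilon$ in the noisy setting in time $(1+\sigma)^4\exp((K\lambda)^{O(1)})$. Here $\cD$ may depend on the weights.
\end{corollary}

The proof is in Section~\ref{pf:cor}.

\section{Comparisons and Consequences}

\subsection{Comparison with Fixed Features}

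Polynomial regression, random features and kernel regression all return a function in a linear space chosen without looking at the labels. No such space of moderate dimension can match Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $d\ge4$ and let $\cD$ be uniform on the sphere. Let $\mathcal V\subset L^2(\cD)$ be a subspace of dimension at most $2^{\lfloor d/4\rfloor-1}$, chosen independently of the weights. Every output coordinate $f_i$ of a random network satisfies
\[
\E\,\operatorname{dist}_{L^2(\cD)}(f_i,\mathcal V)^2\ge4^{-L}(1-a_1)^2\,d^{-5/2}.
\]
\end{theorem}

See Section~\ref{pf:lower} for the proof. As an example, fix $a_1<1$, take all widths equal to $d$, and ask for mean squared error $d^{-3}$. A fixed feature space then needs dimension $2^{\Omega(d)}$, whereas Algorithm~\ref{alg} needs time $\exp(\mathrm{polylog}\,d)$. To pass to squared error in Theorem~\ref{thm:main}, use $\|\hat f-f\|\le2B$ and take $\epsilon=d^{-O(1)}$. The exceptional weights contribute at most $\sqrt\epsilon\,d^{O(1)}$, by the Cauchy--Schwarz inequality.

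\subsection{One-Bit Labels and Shifted Distributions}

The network must have many outputs, but an example need not reveal them all. Suppose that it reveals only a uniformly random output index $i$ and a sign $b\in\{\pm1\}$ with $\E[b\mid x,i]=f_i(x)/B$. Let $y$ have the entry $n_LBb$ in position $i$ and zeros elsewhere. Then $\E[y\mid x]=f(x)$ and $\sigma=n^{O(1)}$, so Theorem~\ref{thm:main} applies. This covers many tasks that share a deep representation, when each example carries one noisy bit about one task.

The input distribution may also depend on the weights to a limited extent. Since $\gap_\chi\ge0$, the field of Theorem~\ref{thm:slqc} at accuracy $\epsilon/A$ works at once for all distributions whose density relative to $\cD$ is at most $A$. Theorem~\ref{thm:main} then holds for all of them, with $\log(nA/\epsilon)$ in place of $\log(n/\epsilon)$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:neuron}}\label{pf:neuron}

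Write $\phi(z)=\frac{1+a}2z+\frac{1-a}2|z|$ and put
\[
p=\frac{h-\frac{1+a}2z}{2Z},\qquad q=\frac{(1-a)z}{4Z}.
\]
Then $p,q\in[-1,1]$ and $h-\phi(z)=2Z(p-|q|)$. Both are linear forms of coefficient norm at most $1$. Let $k=\lceil\log_2(2^{16}Z/\xi)\rceil$. It suffices to find a polynomial $F(p,q)$ of degree $O(k^3)$, with $\log\cn F=O(k^4)$, such that
\begin{equation}\label{eq:F}
F(p,q)\,(p-|q|)\ge\big|p-|q|\big|-2^{15-k}\qquad\text{on }[-1,1]^2 .
\end{equation}

For an integer $j\ge1$, define
\[
N_j(t)=\prod_{i=0}^j(1+2^{-i}t)^2,\qquad Q_j(t)=N_j(t)+N_j(-t),\qquad\pi_j=N_j/Q_j\in[0,1].
\]
We need three properties.
\begin{enumerate}
\item For $t\ge0$ we have $N_j(t)\ge\max\{1,N_j(-t)\}$. Hence $Q_j\ge1$ everywhere, and $\pi_j(t)\le1/2$ for $t\le0$.
\item If $1\le t\le2^j$, some $i\le j$ has $2^{-i}t\in[1,2]$. That factor gives $N_j(-t)\le N_j(t)/9$, so $\pi_j(t)\ge9/10$.
\item If $|t|\le1$, then $Q_j(t)\le e^4+1\le56$.
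\end{enumerate}
Now put $k'=5(k+1)^2$ and
\[
A=Q_k(2^kp),\qquad w=\frac{4^kA^2(p^2-q^2)}{56^2},\qquad F=10\,N_k(2^kp)\,N_{k'}(w)-7A\,Q_{k'}(w).
\]
We have $\cn A\le2^{2(k+1)^2+1}$, and hence $\cn w\le2^{k'}$. In particular $|w|\le2^{k'}$ on the square. Since $w$ has degree $O(k)$ and $N_{k'}$ has degree $O(k^2)$, the bounds on the degree and the norm of $F$ follow. To check \eqref{eq:F}, write
\[
F=A\,Q_{k'}(w)\,\big(10\,\pi_k(2^kp)\,\pi_{k'}(w)-7\big).
\]

\emph{Case 1: $p\le|q|$.} Then $p\le0$ or $w\le0$. The product of the two $\pi$ factors is at most $1/2$, so $F\le-1$ and \eqref{eq:F} holds.

\emph{Case 2: $p>|q|$ and $w\ge1$.} If $2^kp<1$, then $A\le56$ and $w\le4^kp^2<1$, a contradiction. So $2^kp\ge1$, and both $\pi$ factors are at least $9/10$. Thus $F\ge1$ and \eqref{eq:F} holds.

\emph{Case 3: $p>|q|$ and $w<1$.} Here $w>0$, so $|F|\le7\cdot56A=392A$. Also
\[
0<p-|q|\le\sqrt{p^2-q^2}<56\cdot2^{-k}/A .
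\]
Therefore $(1-F)(p-|q|)\le393\cdot56\cdot2^{-k}\le2^{15-k}$, which is \eqref{eq:F}. \qed

\subsection{Proof of Theorem~\ref{thm:decode}}\label{pf:decode}

\emph{Step 1: a polynomial mask.} Put $\eta_0=\eta/(13LK^4n)$ and $N=\lceil32K^4\log(1/\eta_0)\rceil$. Let $p(t)=(t+2K)/(4K)$, and let $\theta$ be the polynomial of degree at most $N$ given on $[-2K,2K]$ by
\[
\theta(t)=\Pr\Big(\mathrm{Bin}(N,p(t))\ge N\,p\big(\tfrac3{2K}\big)\Big).
\]
On this interval $0\le\theta\le1$. Hoeffding's inequality, with deviation $1/(8K^2)$, gives $\theta\le\eta_0$ on $[-2K,1/K]$ and $\theta\ge1-\eta_0\ge1/2$ on $[2/K,2K]$.

\emph{Step 2: the linear system.} For $v=(v_1,\dots,v_L)$, with $v_0=0$, let $\mathcal Av$ consist of the $2L+1$ blocks
\[
\theta(\tilde z_l)\odot(v_l-W_lv_{l-1}),\qquad\theta(-\tilde z_l)\odot(v_l-a_lW_lv_{l-1})\qquad(1\le l\le L),\qquad v_L .
\]
Let $b(u)$ have the same block structure. Its two blocks for $l=1$ are $\theta(\tilde z_1)\odot z_1$ and $a_1\theta(-\tilde z_1)\odot z_1$. Its last block is $u$, and its other blocks are zero. The entries of $\mathcal A$ and $b$ have degree $NK^{O(1)}$ in $z_1$.

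Assume now that $z_1$ is regular, so $\|\tilde z_l\|_\infty\le2K$. Let $h=(h_1,\dots,h_L)$. The last block of $\mathcal Ah-b(f)$ vanishes, and the other entries are
\[
\theta(\tilde z_{l,i})(h_{l,i}-z_{l,i})\qquad\text{and}\qquad\theta(-\tilde z_{l,i})(h_{l,i}-a_lz_{l,i}).
\]
If $\tilde z_{l,i}\ge1/K$, then $z_{l,i}\ge0$ by (R1), and the first entry is zero. Otherwise its absolute value is at most $\eta_0K$. The second entry is handled symmetrically. Hence
\begin{equation}\label{eq:residual}
\rn{\mathcal Ah-b(f)}\le\sqrt{2L}\,K\eta_0 .
\end{equation}

\emph{Step 3: conditioning.} By (R2), $\rn{\mathcal Av}^2\le(2(1+K)^2+1)\rn v^2\le4K^2\rn v^2$. If $z_{l,i}\ge3/K$, then $\tilde z_{l,i}\ge2/K$. The first row for this neuron is then $e_l(v)_i$ times a factor of at least $1/2$. If $z_{l,i}\le-3/K$, the same holds for the second row. So $\rn{\mathcal Av}\ge\rho(v)/2$, and (R3) gives
\[
\frac1{2K}\rn v\le\rn{\mathcal Av}\le2K\rn v .
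\]

\emph{Step 4: inversion.} Take adjoints and operator norms with respect to $\rn\cdot$. Define
\[
\mathcal E=I-\frac{\mathcal A^*\mathcal A}{4K^2},\qquad\mathcal P=\frac1{4K^2}\sum_{j=0}^{N-1}\mathcal E^j\mathcal A^* .
\]
Then $\mathcal P\mathcal A=I-\mathcal E^N$. At regular points, $\mathcal E$ has norm at most $1-1/(16K^4)$. Thus $\mathcal E^N$ has norm at most $\eta_0$, and $\mathcal P$ has norm at most $8K^3$. By \eqref{eq:residual} and $\rn h\le\sqrt LK$,
\[
\rn{\mathcal Pb(f)-h}\le8K^3\sqrt{2L}\,K\eta_0+\sqrt L\,K\eta_0\le\eta/n .
\]
For $l<L$, define $g_l+H_lu$ to be block $l$ of $\mathcal Pb(u)$. Since $\|v_l\|_1\le n\rn{v_l}$, the error bound follows. The degree in $z_1$ is $N^2K^{O(1)}$, as required. At regular points $\rn{b(0)}\le2K$, so all entries of $g_l$ and $H_l$ are at most $16K^4\sqrt n=n^{O(1)}$ in absolute value. For $l=L$ the claims are immediate. \qed

\subsection{Proof of Theorem~\ref{thm:field}}\label{pf:field}

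We use Theorem~\ref{thm:decode} with an accuracy $\eta$ chosen below. Put
\[
\hat h_l(u)=g_l+H_lu,\qquad\hat z_1=z_1,\qquad\hat z_l(u)=W_l\hat h_{l-1}(u)\quad(l\ge2).
\]
By Theorem~\ref{thm:decode}, (R1) and (R2), there is $Z=n^{O(1)}$, independent of $K$ and $\eta$, that bounds all of the following at regular points:
\begin{itemize}
\item the entries of each $H_l$, and the $\ell_1\to\ell_1$ norm of each $W_l$ with $l\ge2$;
\item the coordinates of $\hat h_l(u)$ and $\hat z_l(u)$ for $\|u\|\le B$;
\item the coefficient norms of these coordinates as polynomials in $u$.
\end{itemize}

\emph{Step 1: the layer weights.} Start from $\omega_L=1$. For $l=L,\dots,1$, let $s_l$ be the polynomial of Theorem~\ref{thm:neuron} for $\phi_l$, $Z$ and $\xi_l=\epsilon/(2Ln\omega_l)$. That theorem provides a number $M_l\ge1$, independent of $a_l$, with
\[
\cn{s_l}\,Z^{\deg s_l}\le M_l,\qquad\log M_l=O(\log^4(Z/\xi_l)).
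\]
Set $\omega_{l-1}=\omega_l(M_l+1)Z$. Then $\log\omega_{l-1}=O((\lambda+\log\omega_l)^4)$. Hence $\log\omega_l$, $\log M_l$ and $\deg s_l$ are all $O(\lambda^{4^L})$. None of these bounds involves $K$ or $\eta$. We may therefore choose $\eta=\epsilon/(2\sum_l\omega_lM_l)$ and define
\begin{equation}\label{eq:chi}
\chi(z_1,u)=\sum_{l=1}^L\omega_l\,H_l^\top s_l\big(\hat z_l(u),\hat h_l(u)\big),
\end{equation}
where $s_l$ acts coordinatewise. The degree in $u$ is at most $\max_l\deg s_l=\lambda^{O(1)}$. The degree in $z_1$ is $(K\lambda)^{O(1)}$, because $\log(n/\eta)=\lambda^{O(1)}$. At regular points, \eqref{eq:compose} gives
\[
\cn{\chi(z_1,\cdot)}\le M:=n^2Z\sum_l\omega_lM_l .
\]

\emph{Step 2: the inequality.} Fix a regular $z_1$ and $\|u\|\le B$. Let $\Delta_l=\|\hat h_l(u)-h_l\|_1$ and $\Delta_0=0$. Decompose
\[
H_l(u-f)=\big(\hat h_l(u)-\phi_l(\hat z_l(u))\big)+\big(\phi_l(\hat z_l(u))-h_l\big)+\big(h_l-\hat h_l(f)\big).
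\]
Since $\phi_l$ is $1$-Lipschitz, the second term has $\ell_1$ norm at most $Z\Delta_{l-1}$. The first therefore has $\ell_1$ norm at least $\Delta_l-Z\Delta_{l-1}$. The third has $\ell_1$ norm at most $\eta$. Apply Theorem~\ref{thm:neuron} to the first term, and the bound $|s_l|\le M_l$ to the other two:
\[
\big\langle s_l(\hat z_l(u),\hat h_l(u)),\,H_l(u-f)\big\rangle\ge\Delta_l-(M_l+1)Z\Delta_{l-1}-n\xi_l-M_l\eta .
\]
Multiply by $\omega_l$ and sum over $l$. The sum telescopes:
\[
\langle\chi(z_1,u),u-f\rangle\ge\sum_{l=1}^L(\omega_l\Delta_l-\omega_{l-1}\Delta_{l-1})-\frac\epsilon2-\frac\epsilon2=\Delta_L-\epsilon .
\]
Finally, $\Delta_L=\|u-f\|_1\ge\|u-f\|$. \qed

\subsection{Proof of Theorem~\ref{thm:regular}}\label{pf:regular}

We reveal the layers in order. The vector $z_1$ is standard Gaussian, and we use the convention $\rn{h_0}=1$. Let $l\ge2$ and condition on the earlier layers. For a vector $v$ determined by them, the entries of $W_lv$ are independent $N(0,\rn v^2)$.

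A standard Gaussian $p\times q$ matrix has operator norm at most $\sqrt p+\sqrt q+t$, except with probability $e^{-t^2/2}$ \cite{ds}. So for a subspace $U$ determined by the earlier layers, except with probability $e^{-n_l/2}$,
\begin{equation}\label{eq:op}
\rn{W_lv}\le\big(2+\sqrt{\dim U/n_l}\big)\rn v\qquad\text{for all }v\in U .
\end{equation}
Throughout, $C$ is sufficiently large in terms of $L$.

\emph{Condition (R1).} Except with probability $4ne^{-R^2/2}$, all layers satisfy
\[
\|z_l\|_\infty\le R\rn{h_{l-1}},\qquad\|z_{l+1}-\tilde z_{l+1}\|_\infty\le R\rn{h_l-\tilde\phi_l(\tilde z_l)} .
\]
The first bound gives $\|z_l\|_\infty\le R^l\le K$. Let $\zeta_l=\|z_l-\tilde z_l\|_\infty$, so $\zeta_1=0$. As long as $\zeta_l\le1$, we have $\|\tilde z_l\|_\infty\le2K$ and hence $\zeta_{l+1}\le R(\zeta_l+K^{-2})$. By induction, $\zeta_l\le(l-1)R^{l-1}K^{-2}\le1/K$.

\emph{Condition (R2).} Apply \eqref{eq:op} to the whole space. This gives $\rn{W_lv}\le3\sqrt r\,\rn v$.

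\emph{Condition (R3).} We establish three events at each layer. Given that they hold at the earlier layers, each fails with probability $O(e^{-\Omega(m)})$.

(a) \emph{Many neurons are active.} Let $P_l=\{i:z_{l,i}\ge\frac12\rn{h_{l-1}}\}$. Each index belongs to $P_l$ independently, with probability above $0.3$. By Hoeffding's inequality, $|P_l|\ge n_l/4$ except with probability $e^{-n_l/200}$. On this event, $\rn{h_l}\ge\frac14\rn{h_{l-1}}\ge4^{-l}$. Since $K\ge6\cdot4^L$, the neurons in $P_l$ are decided and have slope $1$.

(b) \emph{Few neurons are undecided.} Let $\nu_l=\min_{k\ge l}n_k$, so that $\nu_l\ge m$ and $n_l\le r\nu_l$. Each neuron is undecided independently, with probability at most $3\cdot4^L/K$. Hence $\E|S_l|\le\nu_l/(24000L)$. A binomial variable $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\E X$. So $|S_l|\le\nu_l/(4000L)$, except with probability $2^{-m/(4000L)}$.

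(c) \emph{Earlier perturbations survive.} Define
\[
U_0=\{0\},\qquad U_l=G_lW_lU_{l-1}+\R^{S_l},
\]
where $\R^{S_l}$ is the space of vectors supported on $S_l$. The space $U_{l-1}$ is determined by the first $l-1$ layers. By (b), $\dim U_{l-1}\le\sum_{k<l}|S_k|\le n_l/4000$. For $l\ge2$, the third event is
\begin{equation}\label{eq:inj}
\rn{\mathbf 1_P\odot W_lv}\ge\tfrac1{50}\rn v\qquad\text{for all }v\in U_{l-1}\text{ and all }P\text{ with }|P|\ge n_l/4 .
\end{equation}
To bound its failure probability, fix $v$ with $\rn v=1$. Each entry of $W_lv$ lies in $[-0.1,0.1]$ with probability below $0.08$. By Hoeffding's inequality, at most $n_l/8$ entries do so, except with probability $e^{-0.004n_l}$. In that case, every admissible $P$ satisfies
\[
\rn{\mathbf 1_P\odot W_lv}\ge0.1/\sqrt8>0.035 .
\]
The unit sphere of $U_{l-1}$ has a $\frac1{200}$-net with at most $401^{n_l/4000}\le e^{0.0015n_l}$ points, and we take a union bound over this net. By \eqref{eq:op}, $W_l$ has norm at most $3$ on $U_{l-1}$. Passing from the net to the sphere therefore loses at most $0.015$, which gives \eqref{eq:inj}. Because \eqref{eq:inj} covers all sets $P$, it applies to $P_l$, although $P_l$ depends on $W_l$.

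Assume all these events, and take any $v=(v_1,\dots,v_L)$. Define
\[
v_0'=0,\qquad v_l'=G_lW_lv_{l-1}'+\mathbf 1_{S_l}\odot e_l(v)\ \in U_l .
\]
Then $v_l-v_l'=G_lW_l(v_{l-1}-v_{l-1}')+\mathbf 1_{S_l^c}\odot e_l(v)$. It follows that
\[
\rn{v_l-v_l'}\le\beta\rho(v),\qquad\text{where }\beta=L(3\sqrt r)^L .
\]
On $P_l$, the vector $v_l'$ agrees with $W_lv_{l-1}'$. So \eqref{eq:inj} gives $\rn{v_{l-1}'}\le50\rn{v_l'}$ for $l\ge2$, and therefore
\[
\rn{v_l'}\le50^L\rn{v_L'}\le50^L(1+\beta)\rho(v).
\]
Adding the two bounds gives $\rn v=O(r^{L/2})\rho(v)\le K\rho(v)$. A union bound over the layers completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:repair}}\label{pf:repair}

Let $F=P\mathbf 1_\cG$, and let $w_q$ be the squared $L^2$ norm of its Hermite component of degree $q$. We must bound $\sum_{q>J}w_q$.

Take an independent copy $z'$ of $z$. For $0\le j<N$, put $\alpha_j=2\pi j/N$ and $z^{(j)}=z\cos\alpha_j+z'\sin\alpha_j$. Each $z^{(j)}$ is standard Gaussian. Consider
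\[
Y=\frac1N\sum_{j=0}^{N-1}F(z^{(j)})\,e^{-\mathrm i(D+1)\alpha_j}.
\]
The function $\alpha\mapsto P(z\cos\alpha+z'\sin\alpha)$ has frequencies in $\{-D,\dots,D\}$. None of them is congruent to $D+1$ modulo $N$. Hence $Y=0$ whenever all $z^{(j)}$ lie in $\cG$. Since $|Y|\le M$ always,
\begin{equation}\label{eq:Yupper}
\E|Y|^2\le N\delta M^2 .
\end{equation}

On the other hand, $\E F(z^{(j)})F(z^{(j')})=\sum_qw_q\cos^q(\alpha_j-\alpha_{j'})$. Therefore
\[
\E|Y|^2=\sum_{q\ge0}w_qt_q,\qquad t_q=\frac1N\sum_{j=0}^{N-1}\cos^q(\alpha_j)\,e^{-\mathrm i(D+1)\alpha_j}.
\]
The number $t_q$ is the probability that a sum of $q$ independent uniform signs is congruent to $D+1$ modulo $N$. In particular $t_q\ge0$. As $N$ is odd, every $j\ne0$ has
\[
|\cos\alpha_j|\le\cos(\pi/N)\le e^{-\pi^2/(2N^2)} .
\]
For $q>N^3$, this gives $t_q\ge\frac1N(1-Ne^{-\pi^2N/2})\ge\frac1{2N}$. Together with \eqref{eq:Yupper}, we obtain $\sum_{q>J}w_q\le2N^2M^2\delta$.

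Finally, $\tilde P$ is a combination of at most $(k+1)^J$ orthonormal Hermite polynomials, with coefficients bounded by $M$. The recurrence $\mathrm{He}_{j+1}=t\,\mathrm{He}_j-j\,\mathrm{He}_{j-1}$ gives $\cn{\mathrm{He}_j}\le j!$. So each of these polynomials has coefficient norm at most $J!\le J^J$. \qed

\subsection{Proof of Theorem~\ref{thm:slqc}}\label{pf:slqc}

\emph{Step 1: repairing the field.} Let $3\le K\le n^{3L}$, to be fixed in Step 2. Condition on $V=(W_2,\dots,W_L)$. Let $\cG_V$ be the set of $K$-regular $z_1$, and let $\delta_V$ be the Gaussian measure of its complement. Regularity is a semialgebraic condition, so these objects are measurable. Put $\delta=\E\delta_V$.

Take the field $\chi$ of Theorem~\ref{thm:field} at accuracy $\epsilon^2/8$. This changes $\lambda$ by only a constant factor. View $\chi$ as a polynomial map in $u$. It has at most $Q=n(n+1)^{D_0}$ scalar coefficients $P_\gamma(z_1)$. Each has degree at most $D_1=(K\lambda)^{O(1)}$ and is bounded by $M$ on $\cG_V$. Replace each $P_\gamma$ by the polynomial $\tilde P_\gamma$ of Theorem~\ref{thm:repair}, and call the resulting field $\tilde\chi$.

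Suppose that $\|f\|\le B$. The truncated field $\chi\mathbf 1_{\cG_V}$ has gap at most $\epsilon^2/8$ on $\cG_V$ and at most $2B$ elsewhere. Hence the gap of $\tilde\chi$ is at most
\[
X:=\frac{\epsilon^2}8+2B\,\mathbf 1[z_1\notin\cG_V]+2B^{D_0+1}\sum_\gamma\big|\tilde P_\gamma(z_1)-P_\gamma(z_1)\mathbf 1_{\cG_V}(z_1)\big| .
\]
The quantity $X$ is defined and nonnegative for all weights. For each unit vector $x$, the vector $z_1=W_1x$ is standard Gaussian and independent of $V$. Theorem~\ref{thm:repair}, Jensen's inequality and Fubini's theorem give
\begin{equation}\label{eq:EX}
\E_{W_1,V}\,\E_{x\sim\cD}X\le\frac{\epsilon^2}8+2B\delta+2B^{D_0+1}Q\,(2D_1+3)\,M\sqrt{2\delta}.
\end{equation}

\emph{Step 2: choosing $K$.} The numbers $B$, $D_0$, $Q$ and $M$ do not depend on $K$. Also $D_1\le(n\lambda)^{O(1)}$ for all $K\le n^{3L}$. So there is $c_0=c_0(L)$ such that the right side of \eqref{eq:EX} is at most $\epsilon^2/4$ whenever $K\le n^{3L}$ and $\delta\le\exp(-\lambda^{c_0})$.

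Note that $\lambda\ge\log6>1$. Choose $c_1=c_1(L)$ so that $R=\lambda^{c_1}$ satisfies $4ne^{-R^2/2}\le\frac12\exp(-\lambda^{c_0})$, and put $K=C(rR)^L$. Then choose $c$ so large that $m\ge\lambda^c$ implies
\[
Ce^{-m/C}\le\tfrac12\exp(-\lambda^{c_0}),\qquad\max\{C,R\}\le m\le n,\qquad2n^2e^{-n^2/2}\le\epsilon/2 .
\]
Since $r\le n$, we have $K\le n^{2L+1}\le n^{3L}$. Theorem~\ref{thm:regular} gives $\delta\le\exp(-\lambda^{c_0})$, as needed.

\emph{Step 3: conclusion.} By Markov's inequality, $\E_{x\sim\cD}X\le\epsilon/2$ except with probability $\epsilon/2$ over the weights. All weights have absolute value at most $n$, except with probability $2n^2e^{-n^2/2}\le\epsilon/2$. When both events hold, $\|f\|\le B$ on the sphere, and the field $\tilde\chi(W_1x,u)$ has expected gap at most $\epsilon/2$.

Let $J=(2D_1+3)^3$. This field has degree at most $J+D_0=(r\lambda)^{O(1)}$. By Theorem~\ref{thm:repair} and \eqref{eq:compose}, its coefficient norm is at most
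\[
QM\big((n+1)J\big)^Jn^{2J}=\exp\big((r\lambda)^{O(1)}\big).
\]
These exponents depend only on $L$ and $c_1$. We may therefore enlarge $c$ to dominate them. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{pf:alg}

\emph{Step 1: the output step.} This is the usual analysis of online gradient descent \cite{zink}. Suppose $\Theta\ne0$. Put $\tau=B/(\Psi\|\Theta\|\sqrt T)$ and $v_j=\Theta\psi(x,u_j)$. Projection does not increase the distance to $f(x)$, so
\[
\|u_{j+1}-f(x)\|^2\le\|u_j-f(x)\|^2-2\tau\langle v_j,u_j-f(x)\rangle+\tau^2\Psi^2\|\Theta\|^2 .
\]
Summing over $j$ and using $\|u_1-f(x)\|\le B$ gives
\begin{equation}\label{eq:regret}
\frac1T\sum_{j=1}^T\langle\Theta\psi(x,u_j),u_j-f(x)\rangle\le\frac{B\Psi\|\Theta\|}{\sqrt T}.
\end{equation}
This also holds when $\Theta=0$.

\emph{Step 2: the coefficients grow slowly.} Let $\Gamma=\Psi(2B+\sigma)$ and $Y_t=\Theta_{t+1}-\Theta_t$. Then $\E\|Y_t\|^2\le\Gamma^2$. The iterates of round $t$ depend only on $\Theta_t$ and $x_t$. Hence
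\begin{equation}\label{eq:cond}
\E[Y_t\mid\Theta_t,x_t]=\frac1T\sum_{j=1}^T(u_j-f(x_t))\,\psi(x_t,u_j)^\top .
\end{equation}
Combining this with \eqref{eq:regret},
\[
\E\|\Theta_{t+1}\|^2\le\E\|\Theta_t\|^2+\frac{\Gamma\,\E\|\Theta_t\|}{\sqrt T}+\Gamma^2\le\Big(1+\frac1T\Big)\E\|\Theta_t\|^2+\frac54\Gamma^2 .
\]
It follows that $\E\|\Theta_{T+1}\|^2\le\frac54(e-1)\Gamma^2T\le4\Gamma^2T$.

\emph{Step 3: errors force growth.} Write the field of Definition~\ref{def:slqc} as $\chi=\Theta^*\psi$, where $\|\Theta^*\|\le\kappa$. By \eqref{eq:cond}, the definition of the gap and convexity of the norm,
\[
\E\langle\Theta^*,Y_t\rangle\ge\E\Big[\frac1T\sum_{j=1}^T\|u_j-f(x_t)\|-\gap_\chi(x_t)\Big]\ge\E\|\hat f_{\Theta_t}(x_t)-f(x_t)\|-\epsilon .
\]
The left sides sum to $\E\langle\Theta^*,\Theta_{T+1}\rangle\le2\kappa\Gamma\sqrt T$. Divide by $T$, and use that $x_t$ is independent of $\Theta_t$. \qed

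\subsection{Proof of Corollary~\ref{cor:det}}\label{pf:cor}

Theorem~\ref{thm:field} at accuracy $\epsilon/2$ gives a field $\chi(W_1x,u)$ of degree $(K\lambda)^{O(1)}$ whose gap is at most $\epsilon/2$ almost surely. It remains to bound its coefficient norm.

The field \eqref{eq:chi} is a composition of $O(1)$ polynomial maps. Each of them has degree $(K\lambda)^{O(1)}$ and coefficient norm $\exp((K\lambda)^{O(1)})$. For the linear maps, this follows from the bound on the weights. For $s_l$, it is Theorem~\ref{thm:neuron}. The polynomials $\tilde\phi_l$ and $\theta$ are bounded by $2$ on $[-1,1]$, so their Chebyshev expansions bound their norms exponentially in their degrees. The map $\mathcal A\mapsto\mathcal P$ has degree below $2N$ and norm $n^{O(N)}$, with $N$ as in Section~\ref{pf:decode}. By \eqref{eq:compose}, the whole field has norm $\exp((K\lambda)^{O(1)})$. Theorem~\ref{thm:alg} now gives the claim. \qed

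\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

Let $\Pi$ be the orthogonal projection of $L^2(\cD)$ onto $\mathcal V^\perp$. Put $\mu_l=\E\|\Pi h_{l,i}\|_{L^2}^2$, which does not depend on $i$. For a row $w$ of $W_l$ with $l\ge2$,
\[
\phi_l(\langle w,h_{l-1}\rangle)-\phi_l(\langle-w,h_{l-1}\rangle)=(1+a_l)\langle w,h_{l-1}\rangle .
\]
The two random functions on the left have the same law. Also $\E\|\Pi\langle w,h_{l-1}\rangle\|_{L^2}^2=\mu_{l-1}$. The triangle inequality gives $\mu_{l-1}\le4\mu_l$, so $\mu_L\ge4^{1-L}\mu_1$.

The covariance kernel of $h_{1,i}$ is $\sum_qw_q\langle x,x'\rangle^q$, where $w_q$ is the squared $q$th normalized Hermite coefficient of $\phi_1$. Let $T_q$ be the integral operator with kernel $\langle x,x'\rangle^q$. It is positive semidefinite and has trace $1$. With $k=\lfloor d/4\rfloor$, we get
\[
\mu_1=\sum_qw_q\operatorname{tr}(\Pi T_q)\ge w_{2k}\big(1-\dim\mathcal V\cdot\|T_{2k}\|_{\mathrm{op}}\big).
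\]
Schur's test gives $\|T_{2k}\|_{\mathrm{op}}\le\E\langle x,x'\rangle^{2k}\le(2k/d)^k\le2^{-k}$. Hence $\mu_1\ge w_{2k}/2$. The even part of $\phi_1(s)$ is $\frac{1-a_1}2|s|$, and the Hermite expansion of $|s|$ yields
\[
w_{2k}=\frac{(1-a_1)^2}{2\pi}\cdot\frac{\binom{2k}k}{4^k(2k-1)^2}\ge\frac{(1-a_1)^2}{16\pi k^{5/2}}\ge\frac{2(1-a_1)^2}{\pi d^{5/2}} .
\]
Thus $\mu_L\ge\frac4\pi\,4^{-L}(1-a_1)^2d^{-5/2}$, which implies the claim. \qed

\section{Conclusion and Future Work}

Quasi-convexity gives a global learning guarantee for deep generalized ReLU networks once it is imposed on the output. For random networks of fixed depth and comparable widths, a polynomial field of polylogarithmic degree steers candidate outputs to the correct one. Alternating between outputs and coefficients then learns the network in quasi-polynomial time, from noisy labels and under any input distribution fixed in advance. Fixed features need exponential dimension for the same task.

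\subsection*{Future Work and Extensions}

The exponent $c$ in our proof grows exponentially with the depth, so the algorithm is not practical as analyzed. We do not know whether polynomial time is possible in this setting. The argument also needs more outputs than undecided neurons, and it gives no improvement for a wide network with a single output. Finally, the proof relies on the hidden layers being affine in the conditional mean of the label. Class labels drawn from a softmax layer do not have this property, and would need a further idea.

\begin{thebibliography}{99}

\bibitem{sngd} E. Hazan, K. Y. Levy, S. Shalev-Shwartz, Beyond convexity: stochastic quasi-convex optimization, NeurIPS, 2015.

\bibitem{dante} V. B. Sinha, S. Kudugunta, A. R. Sankar, S. T. Chavali, P. Kar, V. N. Balasubramanian, DANTE: Deep AlterNations for Training nEural networks, arXiv:1902.00491; Neural Networks, 2020.

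\bibitem{dsv} A. Daniely, N. Srebro, G. Vardi, Most neural networks are almost learnable, NeurIPS, 2023; arXiv:2305.16508.

\bibitem{bjw} A. Bakshi, R. Jayaram, D. P. Woodruff, Learning two layer rectified neural networks in polynomial time, COLT, 2019; arXiv:1811.01885.

\bibitem{gklw} R. Ge, R. Kuditipudi, Z. Li, X. Wang, Learning two-layer neural networks with symmetric inputs, ICLR, 2019; arXiv:1810.06793.

\bibitem{ddwz} I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis, Learning positive linear combinations of ReLUs in fully polynomial time, arXiv:2610.32940, 2026.

\bibitem{zheng} Z. Zheng, Polynomial learning of positive ReLU networks under Gaussian inputs, arXiv:2610.25116, 2026.

\bibitem{ckm} S. Chen, A. R. Klivans, R. Meka, Learning deep ReLU networks is fixed-parameter tractable, FOCS, 2021.

\bibitem{gkkt} S. Goel, V. Kanade, A. Klivans, J. Thaler, Reliably learning the ReLU in polynomial time, COLT, 2017.

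\bibitem{ks} A. R. Klivans, A. A. Sherstov, Cryptographic hardness for learning intersections of halfspaces, FOCS, 2006.

\bibitem{dv} A. Daniely, G. Vardi, Hardness of learning neural networks with natural weights, NeurIPS, 2020.

\bibitem{taylor} G. Taylor, R. Burmeister, Z. Xu, B. Singh, A. Patel, T. Goldstein, Training neural networks without gradients: a scalable ADMM approach, ICML, 2016.

\bibitem{choro} A. Choromanska et al., Beyond backprop: online alternating minimization with auxiliary variables, ICML, 2019.

\bibitem{vovk} V. Vovk, A. Takemura, G. Shafer, Defensive forecasting, AISTATS, 2005.

\bibitem{fp} G. Farina, J. C. Perdomo, Defensive generation, arXiv:2602.21390, 2026.

\bibitem{evi} B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm, Expected variational inequalities, arXiv:2502.18605, 2025.

\bibitem{newman} D. J. Newman, Rational approximation to $|x|$, Michigan Mathematical Journal 11, 1964.

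\bibitem{brs} R. Beigel, N. Reingold, D. Spielman, PP is closed under intersection, Journal of Computer and System Sciences 50, 1995.

\bibitem{kane} D. M. Kane, The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions, Computational Complexity 20, 2011.

\bibitem{kms} P. Kamath, O. Montasser, N. Srebro, Approximate is good enough: probabilistic variants of dimensional and margin complexity, COLT, 2020.

\bibitem{ds} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, Handbook of the Geometry of Banach Spaces, Vol.~1, 2001.

\bibitem{zink} M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, ICML, 2003.

\end{thebibliography}

\end{document}
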